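# Settle or Cycle? Best Responses of Prosumers in Price-Regulated Energy Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Price regulation gives an energy sharing market on a constrained network an equilibrium that is nearly optimal when the market is large. This paper asks whether prosumers who repeatedly best-respond to each other arrive there. The setting is the mechanism of Chen et al., with $I$ prosumers, quadratic disutilities with coefficients $c_i$, a DC network, and a price elasticity $a$ chosen by the platform. Ties among best responses are broken by a fixed rule, which cannot be omitted. The responses are shown to be those of a zero-sum game between two teams: the prosumers with $c_i$ above $c^\circ=\frac{I-2}{2a(I-1)}$ and those below it. On a radial network, bids converge under every update schedule if all $c_i$ exceed $\frac{I-4}{4a(I-1)}$, and for $I\ge5$ no smaller bound works. On an arbitrary network, one-at-a-time updates converge if one team is empty, while a single prosumer at distance $O(1/(aI))$ below $c^\circ$ can produce a cycle. For round-robin updates, the largest deviation of the $c_i$ from $c^\circ$ that is safe on all networks is $\Theta(1/(a\log I))$. Thus, in large markets, round-robin bidding converges on every network if $a$ lies outside the range of the prosumers' true elasticities, and can cycle if $a$ lies strictly inside it.

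## Nomenclature

| Symbol | Meaning |
|---|---|
| $I$, $a$ | Number of prosumers; price elasticity used by the platform |
| $c_i$, $D_i$ | Disutility coefficient and required load reduction of prosumer $i$ |
| $\pi_{il}$, $F_l$ | Distribution factor and flow limit of line $l$ |
| $Q$ | Set of deliverable trades |
| $b_i$, $q_i$, $\lambda_i$ | Bid, purchase and clearing price of prosumer $i$ |
| $\gamma$, $\sigma$ | The constants $\frac1{a(I-1)}$ and $\frac{I-1}{I}$ |
| $c^\circ$, $c^{\rm r}$ | The thresholds $\frac{I-2}{2a(I-1)}$ and $\frac{I-4}{4a(I-1)}$ |
| $k_i$ | Relative stiffness $2a(c_i-c^\circ)$ |
| $\mathrm{Id}$, $\mathbf 1$ | Identity matrix; all-ones vector |

## I. Introduction

Prosumers with different costs gain by trading energy, but line limits give some of them considerable market power. Chen, Mei, Wei, Low, Wierman and Liu [1] proposed a market in which each prosumer bids one number, and the platform picks the clearing prices of least variance that the network can support. Congestion can leave this market without a well-defined equilibrium, so they add a regulation that ties each price to the prosumer's marginal disutility. The regulated game has an equilibrium given by a convex program.

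For two prosumers, [1] displays this equilibrium as the intersection of two best response curves. We ask whether prosumers who follow such curves reach the intersection, and how the answer depends on the network and on the elasticity $a$, which the platform is to estimate from historical data. Related work falls into three categories.

**Designed bidding protocols.** A bidding process for the market without a network is given in [3]. Prosumers there act on an estimate of their price impact, and convergence is proved for a range of $a$. The later treatment of the networked market [2] also supplies a bidding algorithm with a sufficient condition for convergence. A gradient-based learning algorithm for another community mechanism appears in [4]. These results concern prescribed update rules.

**Best response dynamics.** Simultaneous best responses can be unstable already in Cournot competition [5]. In nodal electricity markets, iterated best response is known as diagonalization and serves as a computational heuristic [6]. The standard routes to convergence are best-response potentials [7], coordinate relaxation [8], and contraction in the maximum norm [9]. We use all three.

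**Gauss–Seidel iterations.** Taking the triangular part of a matrix can increase its norm by a logarithmic factor [10], [11]. Oswald [12] used this to bound, from both sides, how slowly relaxation converges on positive definite systems. Here the same effect decides whether a market converges at all.

This paper belongs to the second category and makes three contributions.

1) **A hidden zero-sum structure.** With the tie-breaking rule of Section II, prosumers with $c_i>c^\circ$ minimize a common function and those with $c_i<c^\circ$ maximize it. The teams are unrelated to who buys and who sells.

2) **Sharp thresholds.** The lower bound on the $c_i$ that guarantees convergence of one-at-a-time updates is exactly $c^{\rm r}$ on every radial network with $I\ge5$. Over all networks it is $c^\circ$, up to $O(1/(aI))$. In large markets, loops therefore double the threshold.

3) **A logarithmic tolerance.** Round-robin updates converge on every network if all $|k_i|<1/(2+\log_2I)$. For large $I$ they can cycle with all $|k_i|\le16/\ln I$. Setting $a$ to the average true elasticity thus carries no guarantee on large meshed networks, however narrow the fixed range of costs.

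Section II gives the model, Section III the team structure, and Section IV the convergence results. Section V contains examples and Section VI concludes. Proofs are in the appendices.

## II. Game Model of Regulated Sharing

### A. Prosumers and Market Clearing

There are $I\ge2$ prosumers, one at each bus of a connected DC network with positive susceptances and limits $0<F_l<\infty$. The network is *radial* if it is a tree and *meshed* otherwise. The flow on a line is its susceptance times the difference of the phase angles at its ends. The purchase $q_i$ is the net flow into bus $i$, and is negative for a seller.

After dispatching its own resources optimally, prosumer $i$ has disutility $c_i(D_i-q_i)^2$, where $c_i>0$ and $D_i\in\mathbb R$ [1, Lemma 1]. The deliverable trades form the polytope
$$Q=\Big\{q:\ \sum_iq_i=0,\ \ \Big|\sum_i\pi_{il}q_i\Big|\le F_l\ \ \forall l\Big\}.$$

A bid $b_i$ stands for the curve $q_i=b_i-a\lambda_i$. The platform minimizes $\sum_i\lambda_i^2$ subject to $q\in Q$. Hence
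$$q(b)=\arg\min_{q\in Q}\|q-b\|,\qquad \lambda(b)=\frac{b-q(b)}a. \tag{1}$$
Equivalently, $q(b)\in Q$ and $\lambda(b)$ lies in the normal cone of $Q$ at $q(b)$. Unmarked norms are Euclidean.

### B. Price Regulation

Let $\mu_i(q_i)=2c_i(D_i-q_i)-\gamma q_i$. Under the regulation of [1], a buyer pays at least $\mu_i$ per unit and a seller receives at most $\mu_i$. The total cost of prosumer $i$ is
$$\Gamma_i(b)=c_i(D_i-q_i)^2+\max\{\lambda_iq_i,\ \mu_i(q_i)q_i\}. \tag{2}$$
An *equilibrium* is a profile in which every bid minimizes its owner's cost, given the other bids.

**Definition 1.** Let $k_i=2a(c_i-c^\circ)$. Prosumer $i$ is *stiff* if $k_i>0$, *neutral* if $k_i=0$, and *flexible* if $k_i<0$.

We always have $k_i>-1$. The true price elasticity of prosumer $i$ is $1/(2c_i)$. In a large market, stiff prosumers are therefore those less elastic than the platform assumes.

### C. Best Responses and the Bidding Process

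The gap between the clearing price and the regulatory bound is measured by
$$r_i(b):=a\big(\lambda_i-\mu_i(q_i)\big)=b_i+k_iq_i(b)-2ac_iD_i. \tag{3}$$

**Lemma 1.** *For each $b_{-i}$, the equation $r_i(b)=0$ has one solution $b_i=\beta_i(b_{-i})$, and $\beta_i$ is continuous. A bid minimizes $\Gamma_i$ if and only if it yields the same $q_i$ as $\beta_i(b_{-i})$ and satisfies $r_i(b)q_i(b)\le0$.*

The proof is in Appendix A. We call $\beta_i$ the *canonical response*. It is the best response identified in [1], and it is the only one unless congestion makes $q_i$ constant over an interval of bids.

**Definition 2.** A *schedule* names, for each step $t$, a set of prosumers who move, with everyone moving infinitely often. It is *sequential* if one prosumer moves per step, and *round-robin* if the order is $1,\dots,I,1,\dots,I,\dots$ In the *bidding process*, each mover sets $b_i^{t+1}=\beta_i(b^t_{-i})$ and the other bids stay fixed.

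## III. Two Teams of Prosumers

Define
$$\Psi(b)=\max_{q\in Q}\Big(b^\top q-\tfrac12\|q\|^2\Big)+\sum_{i:\,k_i\ne0}\frac{(b_i-2ac_iD_i)^2}{2k_i}. \tag{4}$$

**Proposition 1.**

*(a) The system $r(b)=0$ has exactly one solution $b^*$. It is an equilibrium, and $q^*=q(b^*)$ solves*
$$\min_{q\in Q}\ \sum_i\Big[c_i(D_i-q_i)^2+\frac\gamma2q_i^2\Big]. \tag{5}$$

*(b) $\Psi$ is strongly convex in the stiff prosumers' bids and strongly concave in the flexible prosumers' bids. The canonical response of a stiff prosumer minimizes $\Psi$ over its own bid, and that of a flexible prosumer maximizes $\Psi$. A neutral prosumer always responds with $2ac_iD_i$.*

The proof is in Appendix A. Part (a) is the equilibrium found in [1]. Proposition 3 of [1] states that it is the only equilibrium. This is true among canonical responses, but Section V-A exhibits another equilibrium with a different dispatch. Some tie-breaking rule is therefore needed for any general result on convergence to $b^*$.

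Part (b) suggests what to expect. One team acting alone descends a convex function, whereas two teams can chase each other around a saddle point.

## IV. Convergence of the Bidding Process

**Definition 3.** The process *settles* if $b^t\to b^*$ from every initial profile. It *cycles* if it has a nonconstant periodic trajectory. A market has a *robust cycle* if the round-robin process cycles, $b^*$ is unstable under it, and both facts persist under all small changes of $(c,D)$.

### A. Radial Networks

**Proposition 2.** *Fix any radial network.*

*(a) If $c_i>c^{\rm r}$ for all $i$, the process settles for every $D$ and every schedule. Over any span of steps in which everyone moves, $\|b-b^*\|_\infty$ is multiplied by at most*
$$\rho=\max_i\frac{\sigma|k_i|}{1+\sigma k_i}<1. \tag{6}$$

*(b) If $0<c_1<c^{\rm r}$, there are $c_2=\dots=c_I>c^\circ$, a vector $D$, and a periodic sequential schedule for which the process cycles.*

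The proof is in Appendix B. The factor (6) is that of the market without line limits, so congestion on a tree never worsens this bound. For $I\le4$ the condition in (a) is automatic.

### B. Meshed Networks

On a tree, a higher bid never increases another prosumer's purchase. Loops destroy this property, and the threshold changes.

**Proposition 3.**

*(a) If no prosumer is flexible, or if none is stiff, the process settles on every network, for every $D$ and every sequential schedule.*

*(b) Let $I\ge8$ and $0<c_1\le c^\circ-\frac{2}{a(I-3)}$. There are a meshed network, coefficients $c_2,\dots,c_I\ge c^\circ$ and a vector $D$ for which the market has a robust cycle.*

The proof is in Appendix D. In part (b), each stiff prosumer nearly projects the dispatch error onto a line in a plane. Many projections onto slowly turning lines reverse the error while barely shrinking it, a device familiar from the quantum Zeno effect [13]. One slightly flexible prosumer then more than restores the lost amplitude.

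### C. Nearly Identical Prosumers

Proposition 3(b) uses very stiff prosumers. One might expect convergence whenever all costs lie within a small fixed percentage of $c^\circ$. No fixed percentage suffices.

**Proposition 4.**

*(a) If $\max_i|k_i|<1/(2+\log_2I)$, the round-robin process settles at a geometric rate, on every network and for every $D$.*

*(b) For every sufficiently large $I$, there is a market on a meshed network with $\max_i|k_i|\le16/\ln I$ that has a robust cycle.*

The proof is in Appendix E. The network in (b) is built so that congestion couples the two teams through a discrete Hilbert transform. This coupling has bounded norm, but the order of moves aligns the signs of its entries, which then add up to a harmonic sum. These networks are very large and have high degree. Their role is to show that the order in (a) cannot be improved.

### D. Choice of the Price Elasticity

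**Proposition 5.** *Fix $a>0$ and $0<\underline c<\bar c$, and consider markets with all $c_i\in[\underline c,\bar c]$.*

*(a) If $a\notin[\frac1{2\bar c},\frac1{2\underline c}]$, then for all large $I$ the process settles in every such market under every sequential schedule. If $a\ge\frac1{2\underline c}$, this holds for all $I$.*

*(b) If $a\in(\frac1{2\bar c},\frac1{2\underline c})$, then for all large $I$ some such market has a robust cycle.*

*Proof.* As $I$ grows, $c^\circ$ increases to $1/(2a)$. In case (a), one team is empty for large $I$, and for all $I$ if $a\ge1/(2\underline c)$. So Proposition 3(a) applies. In case (b), the coefficients of Proposition 4(b) satisfy $|c_i-c^\circ|\le8/(a\ln I)$, so they eventually lie in $(\underline c,\bar c)$. ∎

**Discussion.** An estimate of $a$ that averages the prosumers' elasticities falls in case (b). A platform that wants a guarantee for sequential bidding can instead take $a$ at least as large as the *largest* elasticity. On a radial network half of that value is enough, by Proposition 2(a), and the schedule is then irrelevant.

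## V. Illustrative Examples

All examples use $a=1$.

### A. Impact of Ties

Take four buses on a line, with limits $(2,1,2)$, all $c_i=1/3$, and $D=(3,21,4.5,22.5)$. Everyone is neutral, so the canonical bids are always $b^*=(2,14,3,15)$. They give $q^*=(-2,3,-3,2)$ and $\lambda=(4,11,6,13)$.

Now let $b=(2,5,12,15)$. All lines are full from left to right, with $q=(-2,1,-1,2)$ and $\lambda=(4,4,13,13)$. This dispatch stays in force as long as $b-q$ is nondecreasing along the line.

If prosumer 2 alone switches to its canonical bid, $b-q$ becomes $(4,13,13,13)$. If prosumer 3 does, it becomes $(4,4,4,13)$. Neither switch changes $q$, and $r_2q_2=r_3q_3=-9$. Prosumers 1 and 4 already bid canonically. By Lemma 1, $b$ is an equilibrium. Its middle line carries energy in the wrong direction, and its total disutility exceeds that of $q^*$ by $50/3$.

### B. A Cycle on Six Buses

Join bus 1 to buses $2,\dots,6$ by identical uncongested lines, and join buses $2,\dots,6$ by a congested path. Lemma 2 in Appendix C supplies suitable $F$ and $D$. Let $c=(0.025,\,22.9,\,0.4,\,0.4,\,0.4,\,0.4)$, so that $k=(-\frac34,45,0,0,0,0)$.

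Write $x=b-b^*$, and let the neutral prosumers bid canonically. Near $b^*$,
$$q-q^*=\tfrac1{30}(5x_1-x_2)\,(5,-1,-1,-1,-1,-1).$$
The two responses are $x_1=-x_2/3$ and $x_2=3x_1$. Each exchange of responses reverses the error, so no sequential schedule settles. Any larger $c_2$ makes $b^*$ unstable.

### C. Impact of Loops

For $I=11$ we have $c^{\rm r}=0.175$ and $c^\circ=0.45$. With $c_1=0.2$, Proposition 3(b) gives coefficients $c_2,\dots,c_{11}\ge0.45$ and a meshed network with a robust cycle. With the same coefficients, the process settles on every radial network under every schedule.

## VI. Conclusion

Under the price regulation of [1], canonical best responses divide the prosumers into two opposing teams. This leads to three findings.

1) On radial networks, the exact cost threshold for convergence under all schedules is $c^{\rm r}$.

2) On general networks, the threshold for sequential schedules is $c^\circ$, up to $O(1/(aI))$.

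3) When both teams may be present, the worst-case tolerance of round-robin bidding is $\max_i|k_i|=\Theta(1/\log I)$.

The cycles are shown to exist, but we do not claim that they attract other trajectories. It remains open whether the round-robin schedule in particular settles on radial networks below $c^{\rm r}$.

## Appendix A: Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* A projection onto a convex set satisfies $\|\Delta q\|^2\le\Delta b^\top\Delta q$. Since $\sum_j\Delta q_j=0$, we also have $\|\Delta q\|^2\ge(\Delta q_i)^2/\sigma$. If only $b_i$ changes, it follows that
$$0\le\Delta q_i/\Delta b_i\le\sigma, \tag{A.1}$$
which is Lemma 3 of [1]. Thus $r_i$ is Lipschitz in $b$ and increases in $b_i$ at rate at least $\min(1,1+\sigma k_i)>0$. Its zero $\beta_i$ exists, is unique, and is continuous in $b_{-i}$.

Expanding (2) gives
$$\Gamma_i=c_iD_i^2-(c_i+\gamma)q_i^2+\tfrac1a\max\{r_iq_i,0\}. \tag{A.2}$$
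Let $\hat q$ and $\hat\Gamma$ be the purchase and cost at $\beta_i$, and take $b_i>\beta_i$. By (A.1), $q_i\ge\hat q$ and
$$r_i\ge(1/\sigma+k_i)(q_i-\hat q)=2a(c_i+\gamma)(q_i-\hat q).$$
If $q_i>0$, then (A.2) yields $\Gamma_i-\hat\Gamma\ge(c_i+\gamma)(q_i-\hat q)^2$. If $q_i\le0$, then $\hat q\le q_i\le0$ and $\Gamma_i-\hat\Gamma=(c_i+\gamma)(\hat q^2-q_i^2)$. In both cases $\Gamma_i>\hat\Gamma$ unless $q_i=\hat q$. The case $b_i<\beta_i$ is symmetric. Finally, if $q_i=\hat q$, then $\Gamma_i-\hat\Gamma=\max\{r_iq_i,0\}/a$. ∎

*Proof of Proposition 1.* (a) By (1) and (3), $r(b)=0$ holds exactly when $b=q+a\mu(q)$ for some $q\in Q$ at which $\mu(q)$ is normal to $Q$. The gradient of the objective in (5) is $-\mu(q)$. So this condition says that $q$ is the unique solution of (5). By Lemma 1, $b^*$ is an equilibrium.

(b) The first term of (4) is convex and has gradient $q(b)$. It also equals $\frac12\|b\|^2-\frac12\operatorname{dist}(b,Q)^2$, and the squared distance is convex. Stiff prosumers have $1/k_i>0$, which gives strong convexity. Flexible prosumers have $1+1/k_i<0$, which gives strong concavity. The claims on responses follow from $\partial_i\Psi=r_i/k_i$ and from (3). ∎

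In the remaining appendices $x=b-b^*$. Subtracting $r_i(b^*)=0$ from (3) shows that $b_i$ is the canonical response to $b_{-i}$ if and only if
$$x_i=-k_i\big(q_i(b)-q_i^*\big). \tag{A.3}$$

## Appendix B: Proof of Proposition 2

(a) We first show that $b'\ge b$ implies $\lambda(b')\ge\lambda(b)$. On a tree, every choice of line flows within the limits gives a point of $Q$. Since $q(b)$ maximizes $\lambda(b)^\top q$ over $Q$, the flow $y$ from a bus $v$ to a neighbor $j$ maximizes $(\lambda_j-\lambda_v)y$ within its limit.

Suppose $J=\{j:\lambda_j'<\lambda_j\}$ is nonempty. By (1), $q_j'>q_j$ for all $j\in J$. On each line from $v\notin J$ to $j\in J$, the difference $\lambda_j-\lambda_v$ has strictly fallen, so the flow toward $j$ has not risen. The total purchase of $J$ has therefore not risen, a contradiction.

Hence $q_i$ is nonincreasing in the other bids. It is also unchanged when all bids shift by the same amount, because $Q\subset\mathbf 1^\perp$.

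Let $b_i$ be the canonical response to $b_{-i}$, and put $m=\|x_{-i}\|_\infty$ and $d=q_i(b)-q_i^*$. Using (A.1),
$$q_i(b)\le q_i(b_i,\,b^*_{-i}-m\mathbf 1)=q_i(b_i+m,\,b^*_{-i})\le q_i^*+\sigma\max\{x_i+m,0\}.$$
If $d>0$, this and (A.3) give $d\le\sigma(m-k_id)$, so $d\le\sigma m/(1+\sigma k_i)$. The case $d<0$ is symmetric. Therefore
$$|x_i|\le\frac{\sigma|k_i|}{1+\sigma k_i}\,\|x_{-i}\|_\infty .$$
The factor is below one exactly when $\sigma k_i>-1/2$, that is, when $c_i>c^{\rm r}$. So $\|x\|_\infty$ never increases, and it shrinks by the factor $\rho$ once everyone has moved.

(b) Take $D=0$, so that $b^*=0$. Near zero no line is congested. By (A.3), each response is then $\sigma k_i/(1+\sigma k_i)$ times the mean of the other bids. For prosumer 1 this coefficient is $-\rho_1<-1$. For the others it is a common number $s$, which takes every value in $[0,1)$ as their cost coefficient ranges over $[c^\circ,\infty)$.

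Let one period consist of a move by prosumer 1 followed by $N$ passes through $2,\dots,I$. Let $A_N(s)$ be the resulting linear map. With $b_1$ fixed, the passes contract the other bids to the common value $gb_1$, where $g=s/(I-1-(I-2)s)$. Hence $A_N(s)$ tends, as $N\to\infty$, to a rank-one map with trace $-\rho_1g$, and
$$\det(\mathrm{Id}+A_N(s))\to1-\rho_1g .$$

Choose $s_0<1$ with $\rho_1g>1$, and then $N$ so that the determinant at $s_0$ is negative. At $s=0$ the map is nilpotent and the determinant is 1. So for some $s\in(0,s_0)$, the map $A_N(s)$ has eigenvalue $-1$. A small eigenvector starts a nonconstant periodic trajectory. ∎

## Appendix C: A Criterion for Cycles

Let $K=\operatorname{diag}(k_i)$. For a square matrix $P$, let $P_\le$ be its lower triangular part including the diagonal. Put $P_>=P-P_\le$ and $P^\pm=P_\le-P_>$.

**Lemma 2.** *Fix a connected graph with susceptances, and fix coefficients $c_i>0$. Partition the buses into groups that induce connected subgraphs. Let $\mathcal T$ be the space of changes in $q$ produced by angle changes that are constant on each group, and let $P$ be the orthogonal projector onto $\mathcal T$.*

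*(a) There are limits $F$ and a vector $D$ such that $q(b)=q^*+P(b-b^*)$ near $b^*$.*

*(b) If moreover $\det(\mathrm{Id}+KP^\pm)<0$, this market has a robust cycle.*

*Proof.* (a) Choose distinct angles at all buses, and let $q^0$ be the resulting purchases. On each line inside a group, set the limit equal to the absolute flow. On all other lines, set it higher.

The balanced directions that preserve the binding flows form exactly $\mathcal T$. The normal cone at $q^0$ is generated by $\pm\mathbf 1$ and the outward normals of the binding limits. It spans $\mathcal T^\perp$, and the sum $\nu$ of those normals lies in its relative interior.

Put $b^0=q^0+\nu$. For small $x$, the point $q^0+Px$ lies in $Q$ with the same binding limits, and $\nu+(\mathrm{Id}-P)x$ lies in the normal cone. Thus $q(b^0+x)=q^0+Px$. Taking $D_i=(b_i^0+k_iq_i^0)/(2ac_i)$ makes $b^*=b^0$.

(b) Let $T$ be the map of one round. It is continuous by Lemma 1, and it has bounded range by (3), since $Q$ is bounded. Each bid is updated once per round, so a fixed point of $T$ satisfies $r=0$ and equals $b^*$.

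Near $b^*$, (A.3) shows that the new error $x'$ satisfies $x'+K(P_\le x'+P_>x)=0$. So $x'=Ax$, where $A=-L^{-1}KP_>$ and $L=\mathrm{Id}+KP_\le$. The triangular matrix $L$ has positive diagonal, and
$$\mathrm{Id}-A=L^{-1}(\mathrm{Id}+KP),\qquad \mathrm{Id}+A=L^{-1}(\mathrm{Id}+KP^\pm).$$
Since all $k_i>-1$, we have $\det(\mathrm{Id}+KP)=\det(\mathrm{Id}+PKP)>0$. By hypothesis, $\det(\mathrm{Id}+A)<0$. Thus $A$ has a real eigenvalue below $-1$, so $b^*$ is unstable. Also $\det(\mathrm{Id}-A^2)<0$.

The map $b\mapsto b-T(T(b))$ has Brouwer degree $+1$ on a large ball, because $T$ is bounded. Its local degree at $b^*$ is $-1$. It therefore has another zero, which is a point of period two for $T$.

By (3) and (5), $b^*$ depends continuously on $(c,D)$. After a small change it remains in the open set where $q$ is affine with derivative $P$, and the determinant remains negative. The same argument then applies. ∎

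## Appendix D: Proof of Proposition 3

(a) Once every neutral prosumer has moved, the neutral bids stay at their equilibrium values. Let $\Phi=\Psi$ if no prosumer is flexible, and $\Phi=-\Psi$ otherwise. As a function of the remaining bids, $\Phi$ is strongly convex, has a Lipschitz gradient, and is minimized at $b^*$. Each non-neutral move minimizes it along one coordinate. We include the classical argument for free update orders (cf. [8]).

The iterates are bounded. Let $\bar b$ be a limit point, so that $\Phi(b^t)$ decreases to $\Phi(\bar b)$. Suppose $J=\{i:\partial_i\Phi(\bar b)\ne0\}$ is nonempty. Take $b^{t_m}\to\bar b$, and let $s_m\ge t_m$ be the first step at which a member of $J$ moves.

The $J$-coordinates of $b^{s_m}$ and $b^{t_m}$ agree, so $\nabla\Phi(\bar b)^\top(b^{s_m}-\bar b)\to0$. Since $\Phi(b^{s_m})\to\Phi(\bar b)$, strong convexity gives $b^{s_m}\to\bar b$. The moves at the steps $s_m$ then lower $\Phi$ by amounts bounded away from zero, which is impossible. Hence every limit point is $b^*$.

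(b) *Step 1: a determinant identity.* Write $P=VV^\top$, where $V$ has $d$ orthonormal columns and rows $v_i^\top$. We claim that
$$\det(\mathrm{Id}+KP^\pm)=2^{-d}\det(\mathrm{Id}+\Pi),\qquad \Pi=\Pi_1\cdots\Pi_I,\quad \Pi_i=\mathrm{Id}+2k_iv_iv_i^\top. \tag{D.1}$$

Let $M=\mathrm{Id}+2KP_\le$. Then $\det M=\det\Pi$ and $\mathrm{Id}+KP^\pm=M-KVV^\top$. By continuity we may assume that $M$ is invertible.

Given $z_0\in\mathbb R^d$, solve $M\delta=-2KVz_0$ and put $z_i=z_0+\sum_{j\le i}\delta_jv_j$. Row $i$ reads $\delta_i=-2k_iv_i^\top z_i$, so $z_{i-1}=\Pi_iz_i$. Hence $\Pi^{-1}=\mathrm{Id}-2V^\top M^{-1}KV$. Substituting into
$$\det(M-KVV^\top)=\det M\,\det(\mathrm{Id}-V^\top M^{-1}KV)$$
proves (D.1).

*Step 2: the network.* Let $n=I-3$, and work in the plane of zero-sum vectors in $\mathbb R^3$. Let $u_0=(2,-1,-1)/\sqrt6$, and let $u_j$ be $u_0$ rotated by $\pi j/n$. For $j=1,\dots,n$, choose a unit vector $w_j\perp u_j$ in this plane with exactly one negative entry. At least one of the two unit normals has this property.

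Join buses 1, 2, 3 in a triangle with unit susceptances. Join bus $3+j$ by a unit line to the corner at which $w_j$ is negative, and put it in that corner's group. Join it to each corner $h$ with $w_{jh}>0$ by a line of susceptance $\epsilon w_{jh}$.

There are three groups, so $d=2$. A zero-sum change $\vartheta$ of the three group angles changes the purchase at corner $h$ by $-3\vartheta_h+O(\epsilon)\|\vartheta\|$. It changes the purchase at bus $3+j$ by $\epsilon w_j^\top\vartheta$. This linear map $Z$ has $Z^\top Z=9\,\mathrm{Id}+O(\epsilon)$. Take $V=Z(Z^\top Z)^{-1/2}$. As $\epsilon\to0$,
$$v_1v_1^\top\to\tfrac23u_0u_0^\top,\qquad v_{3+j}/\|v_{3+j}\|\to w_j .$$

*Step 3: the sign.* Set $k_2=k_3=0$ and $k_4=\dots=k_I=k>0$. The matrices $\Pi_4,\dots,\Pi_I$ have positive determinant, so (D.1) has the sign of
$$\det\big(\Pi_1+\Pi_I^{-1}\cdots\Pi_4^{-1}\big). \tag{D.2}$$
As $k\to\infty$, $\Pi_{3+j}^{-1}$ tends to the projector onto $v_{3+j}^\perp$. As $\epsilon\to0$, this projector tends to $u_ju_j^\top$. Since $u_n=-u_0$, the iterated limit of (D.2) is
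$$\det\Big(\mathrm{Id}+\tfrac43k_1u_0u_0^\top-\cos^{n-1}(\pi/n)\,u_0u_1^\top\Big)=1+\tfrac43k_1-\cos^n(\pi/n).$$

The hypothesis says that $k_1\le-4/n$. Also $1-\cos^n(\pi/n)\le\pi^2/(2n)<16/(3n)$. So the limit is negative. Fix $\epsilon$ small, then $k$ large, and apply Lemma 2. ∎

## Appendix E: Proof of Proposition 4

Put $\eta_i=k_i/(2+k_i)$.

(a) The reflection $R(b)=2q(b)-b$ is nonexpansive. Consider one round from $b^{(0)}=b$ to $b^{(I)}=b'$, where $b^{(i)}$ is the profile just after prosumer $i$ moves. Equation (A.3) becomes
$$x_i'=-\eta_i\big(R_i(b^{(i)})-R_i(b^*)\big). \tag{E.1}$$

We use the dyadic decomposition from the Rademacher–Menshov inequality. Let $\ell=1+\lfloor\log_2I\rfloor$ and $i_h=2^h\lfloor i/2^h\rfloor$, so that $i_0=i$ and $i_\ell=0$. Then
$$R_i(b^{(i)})-R_i(b)=\sum_{h=0}^{\ell-1}\xi_i^h,\qquad \xi_i^h=R_i(b^{(i_h)})-R_i(b^{(i_{h+1})}).$$

Fix $h$. Each nonempty interval $(i_{h+1},i_h]$ has the form $(2m\cdot2^h,(2m+1)2^h]$, and intervals with different $m$ are disjoint. Since $R$ is nonexpansive, the sum of $(\xi_i^h)^2$ over all $i$ sharing one interval is at most the sum of $(b_j'-b_j)^2$ over that interval. Hence $\|\xi^h\|\le\|x'-x\|$.

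With $\eta=\max_i|\eta_i|$, (E.1) now gives
$$\|x'\|\le\eta\big(\|x\|+\ell\|x\|+\ell\|x'\|\big).$$
The hypothesis implies $\eta<1/(3+2\log_2I)\le1/(1+2\ell)$. Each round therefore multiplies $\|x\|$ by at most $\eta(1+\ell)/(1-\eta\ell)<1$.

(b) Let $n=\lfloor(I/66)^{1/5}\rfloor$, and assume $n\ge2$.

*Step 1: the coupling matrix.* We use a discrete Hilbert transform of the kind that appears in lower bounds for triangular truncation [10], [11]:
$$U_{ij}=\frac1{n\sin\big(\pi(i-j+\frac12)/n\big)},\qquad 1\le i,j\le n .$$
With $\omega_m=\pi(2m+1)/n$ and $\mathrm i=\sqrt{-1}$, summing a geometric series gives
$$\mathrm i\,U_{ij}=\frac1n\sum_{m=0}^{n-1}e^{\mathrm i\omega_m(i+1/2)}e^{-\mathrm i\omega_mj}.$$
The right side is a product of two unitary matrices, so $U$ is orthogonal. Moreover $1/n\le|U_{ij}|\le1$, and $U_{ij}>0$ exactly when $i\ge j$.

The matrix $|U|$ of absolute values is circulant. Since $\sin t\le\min(t,\pi-t)$ on $[0,\pi]$, its common row and column sum satisfies
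$$\Lambda\ge\frac2\pi\sum_{m=0}^{\lfloor n/2\rfloor-1}\frac1{m+1/2}\ge\frac2\pi\ln n .$$
The matrix $|U|-\frac1n\mathbf 1\mathbf 1^\top$ is nonnegative with row and column sums $\Lambda-1$, so its norm is at most $\Lambda-1$. Thus $|U|$ has one singular value $\Lambda$, and all others are at most $\Lambda-1$.

*Step 2: the network.* Let $X=\mathrm{Id}+ne_1\mathbf 1^\top$ and $Y=\begin{pmatrix}X\\UX\end{pmatrix}$. This $2n\times n$ matrix is nonnegative, because $(UX)_{iu}=U_{iu}+nU_{i1}\ge0$. Let $y_u>0$ be the sum of its column $u$. By Cauchy–Schwarz, $y_u^2\le4n(n+1)^2$.

Associate the rows of $Y$ with $2n$ *active* buses $s_1,\dots,s_n,f_1,\dots,f_n$, which form one group. Divide the remaining buses into $n$ groups of sizes $M_u\ge64n^4$. Connect each group internally by a path. Whenever $Y_{ru}>0$, join active bus $r$ to every bus of group $u$ by a line of susceptance $Y_{ru}/M_u$.

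Raising the angle of group $u$ by one changes the active purchases by column $u$ of $Y$. It changes each purchase in group $u$ by $-y_u/M_u$. These $n$ vectors span $\mathcal T$, so the active block of $P$ is
$$P_{\rm act}=Y(Y^\top Y+\Delta)^{-1}Y^\top,\qquad\Delta=\operatorname{diag}(y_u^2/M_u).$$
We compare it with
$$P_0=Y(Y^\top Y)^{-1}Y^\top=\tfrac12(\mathrm{Id}+W_0),\qquad W_0=\begin{pmatrix}0&U^\top\\U&0\end{pmatrix}.$$

We have $Y^\top Y=2X^\top X$. The inverse $X^{-1}=\mathrm{Id}-\frac n{n+1}e_1\mathbf 1^\top$ has $2n-1$ nonzero entries, each of modulus at most one. Hence $\operatorname{tr}(Y^\top Y)^{-1}<n$. Since $P_0-P_{\rm act}$ is positive semidefinite, its Frobenius norm is at most its trace:
$$\|P_0-P_{\rm act}\|_F\le\operatorname{tr}\big((Y^\top Y+\Delta)^{-1}\Delta\big)\le n\cdot\frac{4n(n+1)^2}{64n^4}<\frac14 .$$
So $W=2P_{\rm act}-\mathrm{Id}$ satisfies $\|W-W_0\|_F<1/2$.

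*Step 3: the costs and the sign.* Let $\eta=1/(\Lambda-\frac12)$. Set $\eta_i=\eta$ at the buses $s_j$ and $\eta_i=-\eta$ at the buses $f_j$. Make all other prosumers neutral. Then
$$\max_i|k_i|=\frac{2}{\Lambda-3/2}\le\frac{5\pi+o(1)}{\ln I}.$$
For large $I$ this is at most $16/\ln I$, and all $c_i$ are positive.

Number the buses so that the active prosumers move in the order $s_1,f_1,s_2,f_2,\dots$ The operation $(\cdot)^\pm$ refers to this order. The neutral rows of $\mathrm{Id}+KP^\pm$ are rows of the identity, so only the active block matters. Let $E$ be diagonal, with $+1$ at each $s_j$ and $-1$ at each $f_j$. Dividing active row $i$ by the positive number $\eta(1+k_i/2)$ shows that $\det(\mathrm{Id}+KP^\pm)$ has the sign of
$$\det\big((\Lambda-\tfrac12)\,\mathrm{Id}+EW^\pm\big). \tag{E.2}$$

Prosumer $s_j$ moves before $f_i$ exactly when $U_{ij}>0$. Therefore
$$EW_0^\pm=-\begin{pmatrix}0&|U|^\top\\|U|&0\end{pmatrix}.$$
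By Step 1, the symmetric matrix $(\Lambda-\frac12)\mathrm{Id}+EW_0^\pm$ has one eigenvalue $-\frac12$, and all its other eigenvalues are at least $\frac12$. Its determinant is negative, and no perturbation of norm below $\frac12$ makes it singular.

Changing signs of entries preserves the Frobenius norm, so $\|E(W-W_0)^\pm\|_F<\frac12$. The determinant thus keeps its sign along the segment from $W_0$ to $W$. Hence (E.2) is negative, and Lemma 2 gives a robust cycle. ∎
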